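# Exact Ontology Modules for Reuse: Decidability in EL and Undecidability with Inverse Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

A module that is imported in place of an ontology should behave like that ontology whatever axioms the importer adds. Deductive inseparability does not guarantee this. Model inseparability demands more than is needed, and is undecidable already for EL. We study the exact condition: subsumptions must be preserved in the presence of every importing TBox from a given language.

We show that this condition is ExpTime-complete when both sides are written in EL, or in its extension with any of role inclusions, range restrictions and ⊥. Hardness holds already for cyclic EL terminologies. Minimal modules for reuse are thus computable in these logics, and a question of Konev, Ludwig, Walther and Wolter is answered for subsumptions.

The condition becomes undecidable if inverse roles are added to EL on either side. For imported ELH ontologies, it is undecidable for every Horn importing language that can express $A\sqcap B\sqsubseteq C$ and $A\sqsubseteq\forall r.B$. This includes datalog, Horn-SHIQ and existential rules.

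## 1 Introduction

Ontology reuse is the practice of importing what an existing ontology $\mathcal T$ says about a signature $\Sigma$ into a new ontology $\mathcal O$. Since $\mathcal T$ may be large, one would rather import a small module $\mathcal M\subseteq\mathcal T$. Since $\mathcal O$ keeps changing, the module should work for every $\mathcal O$ that shares only $\Sigma$-symbols with $\mathcal T$. Cuenca Grau et al. (2008) took this as their definition of a module for a signature. They proved the resulting problem undecidable for ALCO and developed locality as a sufficient condition.

Most later work has replaced this definition by one of two others. *Model inseparability* is sufficient for reuse, but it is undecidable even for EL (Konev et al. 2013). *Deductive inseparability* compares only the $\Sigma$-consequences of $\mathcal M$ and $\mathcal T$. It is tractable for EL terminologies (Konev et al. 2012), ExpTime-complete for EL (Lutz and Wolter 2010), and 2ExpTime-complete for ELI (Jung et al. 2020). Armas Romero et al. (2015) showed that datalog reasoning yields much smaller modules for deductive relations than for model inseparability.

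These smaller modules are, however, not always fit for import. Consider
$$\mathcal T^{ex}=\{A\sqsubseteq\exists t.A,\ \exists t.B\sqsubseteq C\},\qquad \Sigma=\{A,B,C\}.$$
No $\Sigma$-query over $\Sigma$-data distinguishes $\mathcal T^{ex}$ from the empty ontology. Yet an importer who states $A\sqsubseteq B$ obtains $A\sqsubseteq C$, and needs both axioms to do so.

This failure of *robustness under replacement* is well known (Konev et al. 2009; Botoeva et al. 2016). The relations obtained by quantifying over all importers are called *strong*, and have been decided for DL-Lite (Kontchakov, Wolter and Zakharyaschev 2010). Konev et al. (2012, Section 10) posed their complexity for EL and ELH$^r$ terminologies as an important open problem. To our knowledge, not even decidability was known.

In this paper we solve this problem for subsumptions, both for terminologies and for general TBoxes. We also show that decidability does not extend to the standard expressive Horn languages.

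| Imported TBox | Importing TBox | Checking a module |
|---|---|---|
| EL with any of role inclusions, ranges, ⊥ | the same logic | ExpTime-complete |
| EL | ELI, Horn-ALC or Horn-ALCI | undecidable |
| ELI | EL | undecidable |
| ELH | datalog, Horn-SHIQ or existential rules | undecidable |

For general EL TBoxes, exact modules for reuse are therefore no harder to recognise than deductive ones. In ELI and Horn-ALC, minimal ones cannot be computed at all. For such cases we give a datalog approximation that is sound for all equality-free importers.

Earlier undecidability results for deductive notions use disjunction (Cuenca Grau et al. 2008; Botoeva et al. 2019) or predicates of high arity (Jung, Lutz and Marcinkowski 2022). Our reduction uses neither. It borrows from distributed synthesis the idea of two processes with incomparable information (Pnueli and Rosner 1990).

Our algorithm builds on the description of EL subsumers by greatest fixpoints (Lutz, Piro and Wolter 2010), and on the separate treatment of subsumers and subsumees (Nikitina and Rudolph 2014). The new ingredient is a polynomial bound on the interaction between an ontology and an arbitrary importer.

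Complete proofs are given in the appendix.

## 2 Preliminaries

**Ontologies.** EL concepts are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$. An EL TBox is a finite set of inclusions $C\sqsubseteq D$. It is a *terminology* if it consists of axioms $A\sqsubseteq C$ and $A\equiv C$ whose left-hand sides are distinct concept names. Cycles are allowed.

An *EL dialect* is one of the eight logics that extend EL with some or none of role inclusions $r\sqsubseteq s$, range restrictions $\mathrm{ran}(r)\sqsubseteq C$, and $\bot$. ELH has the first feature and ELH$^r$ the first two. All dialects have the finite model property and tractable entailment (Baader, Brandt and Lutz 2008). ELI extends EL with inverse roles, and ELI$_\bot$ also has $\bot$.

A *Horn rule* has the form $\varphi(\mathbf x)\to\exists\mathbf y.\psi(\mathbf x,\mathbf y)$, where $\varphi$ and $\psi$ are conjunctions of function-free atoms. We allow constants, equality, empty bodies and the head $\bot$. A *language* is a class of TBoxes closed under renaming, and we compare languages up to logical equivalence. For instance, $A\sqsubseteq\forall r.B$ is both a datalog rule and the ELI axiom $\exists r^-.A\sqsubseteq B$.

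Of a Horn description logic we admit only the axioms that are Horn rules, and of Horn-ALC(I) only those in ELI$_\bot$. By the usual normal forms this is no restriction, as importers may introduce fresh symbols.

**Inseparability Relations & Modules.** Given TBoxes $\mathcal T_1,\mathcal T_2$ and a finite signature $\Sigma$, the predicates in $\mathrm{sig}(\mathcal T_1\cup\mathcal T_2)\setminus\Sigma$ are *hidden*. All other symbols, including fresh ones, are *visible*.

**Definition 1.** Let $L$ be a language. An *$L$-importer* is an $L$-TBox over visible symbols. We write $\mathcal T_1\models^L_\Sigma\mathcal T_2$ if, for all $L$-importers $\mathcal O$ and visible concept names $A,B$,
$$\mathcal T_2\cup\mathcal O\models A\sqsubseteq B\quad\text{implies}\quad\mathcal T_1\cup\mathcal O\models A\sqsubseteq B.$$
We write $\mathcal T_1\equiv^L_\Sigma\mathcal T_2$ if this holds in both directions. A set $\mathcal M\subseteq\mathcal T$ is an *$L$-module* of $\mathcal T$ if $\mathcal M\equiv^L_\Sigma\mathcal T$. The TBox $\mathcal T$ is *$L$-safe* if $\emptyset$ is an $L$-module of it. ⋄

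For an EL dialect, the relation is unchanged if $A\sqsubseteq B$ ranges over all visible $L$-axioms. Indeed, $C\sqsubseteq D$ reduces to $A\sqsubseteq B$ by adding $A\sqsubseteq C$ and $D\sqsubseteq B$ to $\mathcal O$, with $A,B$ fresh. Moreover, for fresh $A$, the axioms $r\sqsubseteq s$ and $\mathrm{ran}(r)\sqsubseteq C$ are entailed iff $\exists r.A\sqsubseteq\exists s.A$ and $\exists r.A\sqsubseteq\exists r.(A\sqcap C)$ are, respectively. We thus obtain the notions of module and safety for a signature of Cuenca Grau et al. (2008).

## 3 Exact Modules in EL

In this section we fix an EL dialect $L$, two $L$-TBoxes $\mathcal T_1,\mathcal T_2$ and a signature $\Sigma$. We show how to decide $\mathcal T_1\models^L_\Sigma\mathcal T_2$.

### 3.1 Overview and Main Intuitions

Write the first axiom of $\mathcal T^{ex}$ as $A\sqsubseteq\exists t.Y$ and $Y\sqsubseteq A$. Following the datalog approach, represent all the $t$-successors it creates by one constant $c_Y$. An importer cannot mention $Y$. It can, however, see that $c_Y$ is an $A$, and respond by making it a $B$. From the point of view of $\mathcal T^{ex}$, the importer has added the axiom $Y\sqsubseteq B$. This may give other constants new visible properties, to which the importer may respond again.

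We show that importers can do nothing else, apart from adding role inclusions. Although the importer is unbounded, its effect is thus a sequence of at most quadratically many inclusions between concept names. Our algorithm enumerates these sequences. For each one, it looks for a model of $\mathcal T_1$ that permits all the responses but violates their outcome.

### 3.2 The Notion of Scenario

We first prepare the input in two steps, neither of which affects Definition 1.

1. If $L$ has range restrictions, then for each role $r\in\Sigma$ we add a fresh name $\mathit{Ran}_r$ to $\Sigma$, and the axiom $\mathrm{ran}(r)\sqsubseteq\mathit{Ran}_r$ to both TBoxes. A counterexample for the new input gives one for the old input by moving these axioms into the importer. A counterexample for the old input can be renamed to avoid the new names, and then works for the new input. In particular, counterexamples need not mention any $\mathit{Ran}_r$.

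2. Using fresh hidden names, we bring all axioms into the forms
$$X_1\sqcap X_2\sqsubseteq Z,\quad \exists t.X\sqsubseteq Z,\quad X\sqsubseteq\exists t.Y,\quad \mathrm{ran}(t)\sqsubseteq Z,\quad t\sqsubseteq t'.$$
Here $X,X_1,X_2,Z$ are concept names, $\top$ or $\bot$. Each *filler* $Y$ is a hidden name with no other occurrence on a right-hand side.

Let $N$ consist of the concept names in $\mathcal T_2$ and $\Sigma$, together with $\top$ and, if $L$ has it, $\bot$. Let $N_\Sigma$ be $N$ without the hidden names.

Let $\mathcal R$ be a set of role inclusions over $\Sigma$, required to be empty if $L$ has none. We write $\sqsubseteq^*$ for the reflexive-transitive closure of the role inclusions in $\mathcal T_2\cup\mathcal R$. We call $\mathcal R$ *defective* if $r\sqsubseteq^*s$ but $\mathcal T_1\cup\mathcal R\not\models r\sqsubseteq s$ for some $r,s\in\Sigma$. Put
$$\mathcal T^0=\mathcal T_2\cup\mathcal R\cup\{Y\sqsubseteq Z\mid X\sqsubseteq\exists t.Y,\ \mathrm{ran}(t')\sqsubseteq Z\in\mathcal T_2,\ t\sqsubseteq^*t'\}.$$
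Every model of $\mathcal T_2\cup\mathcal R$ becomes a model of $\mathcal T^0$ when each filler is intersected with the range of its role.

The next definition bounds each name from below and from above, using only the $\Sigma$-part of an interpretation. For a set $S$, we write $\exists r.S$ for the set of elements with an $r$-successor in $S$.

**Definition 2.** Let $\mathcal T$ extend $\mathcal T^0$ by inclusions between members of $N$, and let $\mathcal I$ be an interpretation. Below, $A$ ranges over $N_\Sigma$ and $r$ over the roles in $\Sigma$. The family $(\mathrm{Low}(X))_{X\in N}$ is the least family of subsets of $\Delta^{\mathcal I}$ such that

- (L1) $A^{\mathcal I}\subseteq\mathrm{Low}(A)$;
- (L2) $\mathrm{Low}(X_1)\cap\mathrm{Low}(X_2)\subseteq\mathrm{Low}(Z)$ if $\mathcal T\models X_1\sqcap X_2\sqsubseteq Z$;
- (L3) $\exists r.\mathrm{Low}(X)\subseteq\mathrm{Low}(Z)$ if $\exists t.X\sqsubseteq Z\in\mathcal T$ and $r\sqsubseteq^*t$;
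- (L4) $\mathrm{ran}(r^{\mathcal I})\subseteq\mathrm{Low}(Z)$ if $\mathrm{ran}(t)\sqsubseteq Z\in\mathcal T$ and $r\sqsubseteq^*t$.

The family $(\mathrm{Up}(X))_{X\in N}$ is the greatest one such that

- (U1) $\mathrm{Up}(A)\subseteq A^{\mathcal I}$;
- (U2) $\mathrm{Up}(X)\subseteq\mathrm{Up}(Z)$ if $\mathcal T\models X\sqsubseteq Z$;
- (U3) $\mathrm{Up}(X)\subseteq\exists r.\mathrm{Up}(Y)$ if $X\sqsubseteq\exists t.Y\in\mathcal T$ and $t\sqsubseteq^*r$. ⋄

Intuitively, $\mathrm{Up}(Y)$ contains the elements that have all the visible properties of $c_Y$. Whatever an importer does to $c_Y$, it must also do to them. It can give them a concept name, or it can give them a successor.

An interpretation is *sorted* if $(d,e)\in r^{\mathcal I}$ and $e\in\mathrm{ran}(s^{\mathcal I})$ imply $(d,e)\in s^{\mathcal I}$. If $L$ has no role inclusions, we also require distinct roles to have disjoint ranges.

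**Definition 3.** A *step* has one of two forms, where $Y\in N$.

- A *label step* $(Y,A)$ has $A\in N_\Sigma$. It adds $Y\sqsubseteq A$, and is *enabled* if $\mathrm{Up}(Y)\subseteq A^{\mathcal I}$.
- An *edge step* $(Y,r,X,Z)$ has $r\in\Sigma$ and $\exists t.X\sqsubseteq Z\in\mathcal T_2$ for some $t$ with $r\sqsubseteq^*t$. It adds $Y\sqsubseteq Z$, and is *enabled* if some $e\in\mathrm{Low}(X)\cap\mathrm{ran}(r^{\mathcal I})$ is an $r$-successor of every element of $\mathrm{Up}(Y)$.

A *scenario* consists of a set $\mathcal R$ and a sequence of $k\geq 0$ steps that add distinct axioms; hence $k\le|N|^2$. Let $\mathcal T^i$ be $\mathcal T^0$ together with the first $i$ of these axioms, and let $\mathrm{Low}_i,\mathrm{Up}_i$ be its families.

A sorted model $\mathcal I$ of $\mathcal T_1\cup\mathcal R$ *realises* the scenario if each step $i$ is enabled for $\mathcal T^{i-1}$, and $\mathrm{Low}_k(X)\not\subseteq\mathrm{Up}_k(X)$ for some $X\in N$. ⋄

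For instance, let $\mathcal T_1=\emptyset$ and $\mathcal T_2=\mathcal T^{ex}$. The scenario with the single step $(Y,B)$ is realised by one element that is in $A$ and $B$ but not in $C$. This element belongs to $\mathrm{Low}_1(C)\setminus\mathrm{Up}_1(C)$.

Scenarios capture all importers.

**Theorem 4.** For an EL dialect $L$ and prepared $L$-TBoxes, $\mathcal T_1\not\models^L_\Sigma\mathcal T_2$ iff some $\mathcal R$ is defective or some scenario is realised.

### 3.3 Complexity of Module Extraction

There are exponentially many scenarios. For each of them, realisability can be expressed by a polynomial-size formula of the hybrid μ-calculus. This gives an optimal algorithm.

**Theorem 5.** For each EL dialect $L$, deciding $\mathcal T_1\equiv^L_\Sigma\mathcal T_2$ for $L$-TBoxes is ExpTime-complete. It is ExpTime-hard already in each of these cases:

1. $\mathcal T_1=\emptyset$ and $\mathcal T_2$ is an EL TBox;
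2. $\mathcal T_1$ and $\mathcal T_2$ are (cyclic) EL terminologies.

The second case contrasts with the tractability of deductive inseparability for terminologies. The reason is that hidden roles let a terminology *test* its importer. Given $K\sqsubseteq\exists u.C$, every $K$ satisfies $\exists u.D$ once the importer entails $C\sqsubseteq D$. A terminology can thus make its behaviour depend on an arbitrary general TBox.

We can also preserve justifications exactly. Call an axiom of $\mathcal T$ *relevant* if, for some $L$-importer $\mathcal O$ and visible $A,B$, it belongs to a minimal $\mathcal T'\subseteq\mathcal T$ with $\mathcal T'\cup\mathcal O\models A\sqsubseteq B$.

**Corollary 6.** For each EL dialect $L$, all minimal $L$-modules and all relevant axioms of an $L$-TBox can be computed in exponential time.

## 4 Modules beyond EL

### 4.1 Undecidability

An EL importer must treat all elements created by one existential axiom alike. With axioms $A\sqsubseteq\forall r.B$, it can instead respond to the path along which an element was created. Let $L_0$ be the language of axioms $A\sqcap B\sqsubseteq C$ and $A\sqsubseteq\forall r.B$, for concept names $A,B,C$.

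Our reduction creates two trees of queries, and the importer answers each query with a tile. The answers in one tree cannot depend on the queries in the other. A visible TBox checks all pairs of answers for consistency, and the importer can pass these checks only by describing a periodic tiling.

**Theorem 7.** Let $L\supseteq L_0$ be any language of Horn rules.

1. Given an ELH TBox $\mathcal T$, a set $\mathcal M\subseteq\mathcal T$ and $\Sigma$, it is undecidable whether $\mathcal M$ is an $L$-module of $\mathcal T$.
2. If $L\subseteq{}$ELI$_\bot$, this holds already for EL TBoxes $\mathcal T$.
3. If $L$ contains EL and is closed under union, then Claims 1 and 2 hold already for $\mathcal M=\emptyset$.

Furthermore, it is undecidable whether a subset of an ELI TBox is an EL-module of it.

The only minimal module of a safe TBox is empty, so Claim 3 has the following consequence.

**Corollary 8.** Let $L$ be ELI, Horn-ALC, Horn-SHIQ or the language of all Horn rules. No algorithm computes a minimal $L$-module of each $L$-TBox. Nor does any compute an $L$-module whose number of axioms is within a multiplicative factor of the minimum.

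### 4.2 Approximation via Datalog Reasoning

Approximations need not go all the way to model inseparability. We recall the module settings of Armas Romero et al. (2015). Let $\mathcal T$ be a set of possibly disjunctive existential rules without constants or equality.

A setting $\langle\theta,\mathcal A_0,\mathcal A_r\rangle$ turns $\mathcal T$ into a datalog program. Each existential variable $y$ is replaced by the constant $y\theta$, and each head atom yields a separate rule. An empty head yields $\bot$. The module of the setting consists of the rules of $\mathcal T$ that contribute to some proof tree of a fact in $\mathcal A_r$ from $\mathcal A_0$. Their setting $\chi_m$ for model inseparability uses a single constant $*$, and the $\Sigma$-facts over $*$.

Our setting $\chi_e$ maps each $y$ to its own constant $c_y$. Let $K$ consist of these constants and $*$. We take $\mathcal A_0$ to contain *all* $\Sigma$-facts over $K$ other than $\bot$, and $\mathcal A_r=\mathcal A_0\cup\{\bot\}$. In effect, all responses of the importer are granted at once.

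**Proposition 9.** For such $\mathcal T$, the module of $\chi_e$ is an $L$-module for the language $L$ of all equality-free first-order TBoxes. It is contained in the module of $\chi_m$.

The containment can be strict. Adapting an example of theirs, take $\mathcal T=\{A\sqsubseteq\exists t.B,\ A\sqsubseteq\exists t.C,\ B\sqcap C\sqsubseteq D\}$ and $\Sigma=\{A,D\}$. The module of $\chi_e$ is empty, whereas one-element interpretations show that $\mathcal T$ is its own only model-inseparable module.

## 5 Conclusion and Future Work

We have shown that modules for reuse can be computed exactly in EL with role inclusions, ranges and ⊥. In ELI, Horn-ALC and Horn-SHIQ they cannot, so that approximation is unavoidable there.

Several cases remain open. Our algorithm concerns importing TBoxes and subsumptions, and does not cover conjunctive queries, nominals or role chains. Our lower bound for terminologies uses cycles, so the acyclic case may be easier.

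# Appendix

## A Set Models

We use a variant of the standard canonical model for EL, restricted to the finitely many symbols under consideration. Let $\mathcal I$ be an interpretation, and interpret a fresh role $\star$ as the total relation. Write $s\le r$ if $s=r$, or if $L$ has role inclusions and $s^{\mathcal I}\subseteq r^{\mathcal I}$.

Given a nonempty family $\mathcal F$ of nonempty subsets of $\Delta^{\mathcal I}$, define $\mathcal I[\mathcal F]$ as follows.

- Its elements are the pairs $(s,F)$ with $s$ a role, $F\in\mathcal F$ and $F\subseteq\mathrm{ran}(s^{\mathcal I})$.
- $(s,F)$ belongs to a concept name $A$ iff $F\subseteq A^{\mathcal I}$.
- There is an $r$-edge from $(s,F)$ to $(s',F')$ iff $s'\le r$ and $F\subseteq\exists s'.F'$.

We call $\mathcal F$ *adequate* for $C$ if $E^{\mathcal I}\cap\mathrm{ran}(r^{\mathcal I})\in\mathcal F\cup\{\emptyset\}$ for each subconcept $\exists r.E$ of $C$.

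**Lemma 10.**

1. If $\mathcal F$ is adequate for an $L$-concept $C$, then $(s,F)\in C^{\mathcal I[\mathcal F]}$ iff $F\subseteq C^{\mathcal I}$.
2. $\mathcal I[\mathcal F]$ is sorted. It satisfies each $L$-axiom that holds in $\mathcal I$ and for whose concepts $\mathcal F$ is adequate.
3. If $(s,F)\in\mathrm{Up}(X)$ in $\mathcal I[\mathcal F]$, then $F\subseteq\mathrm{Up}(X)$ in $\mathcal I$.

*Proof.* (1) We use induction on $C$; only $C=\exists r.E$ needs an argument. If $F\subseteq C^{\mathcal I}$, then $F'=E^{\mathcal I}\cap\mathrm{ran}(r^{\mathcal I})$ is nonempty, and $(r,F')$ is an $r$-successor in $E$. Conversely, an $r$-successor $(s',F')$ in $E$ gives $F\subseteq\exists r.F'$ and $F'\subseteq E^{\mathcal I}$.

(2) Every edge into $(s',F')$ carries exactly the roles $r$ with $s'\le r$. This gives sortedness and preserves role inclusions. For such $r$ we have $F'\subseteq\mathrm{ran}(r^{\mathcal I})$, so range restrictions follow from (1), as do concept inclusions.

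(3) The sets $\bigcup\{F\mid(s,F)\in\mathrm{Up}(X)\}$ satisfy (U1)–(U3) in $\mathcal I$. They are therefore contained in the greatest solution. ∎

**Lemma 11.** Let $\mathcal I$ be finite. For each $X\in N$ there is an $L$-concept $D_X$ over $\Sigma$ with $\mathcal T\models X\sqsubseteq D_X$ and $D_X^{\mathcal I}=\mathrm{Up}(X)$.

*Proof.* Put $D^0_X=\top$. Let $D_X^{n+1}$ be the conjunction of the right-hand sides of the conditions on $\mathrm{Up}(X)$, with $D^n_Z$ in place of each $\mathrm{Up}(Z)$. By induction, $\mathcal T\models X\sqsubseteq D^n_X$. The extensions of these concepts are the approximants of the greatest fixpoint, which stabilise since $\mathcal I$ is finite. ∎

A *full point* is an element that belongs to every concept name and has a loop for every role. It satisfies all $\bot$-free ELI concepts.

## B Correctness of Scenarios

We prove the two directions of Theorem 4.

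### From scenarios to importers

A defective $\mathcal R$ is itself a separating importer. So let $\mathcal I$ realise a scenario whose $i$-th step adds $Y_i\sqsubseteq Z_i$.

For $d\in\Delta^{\mathcal I}$, let $\mathrm{in}(d)$ be the set of roles $r\in\Sigma$ with $d\in\mathrm{ran}(r^{\mathcal I})$. Define a role $f_d$, depending only on $\mathrm{in}(d)$, as follows. If $\mathrm{in}(d)=\{r\}$, then $f_d=r$. Otherwise $f_d$ is fresh, and is interpreted as $\bigcap_{r\in\mathrm{in}(d)}r^{\mathcal I}$, the empty intersection being the total relation.

Let $\Theta$ contain $f_d\sqsubseteq r$ for all fresh $f_d$ and all $r\in\mathrm{in}(d)$. This set is finite. By sortedness:

- $\Theta$ is empty if $L$ has no role inclusions;
- every $\Sigma$-edge into $d$ is an $f_d$-edge;
- every $d$ has an $f_d$-predecessor.

*Claim.* If $d\in\mathrm{Low}_i(X)$, then $d$ satisfies a visible EL concept $C$ with $\mathcal T^i\cup\Theta\models C\sqcap\exists f_d^-.\top\sqsubseteq X$.

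This follows by induction on the finite derivation of $d\in\mathrm{Low}_i(X)$. For (L1) take $A$. For (L2) take the conjunction of the two concepts already obtained. For (L3) take $\exists f_e.C'$, where $e$ is the successor used and $C'$ is its concept. For (L4) take $\top$.

For each step $i$ we now obtain a visible concept $C_i$ such that
$$\mathcal T^{i-1}\cup\Theta\models C_i\sqsubseteq Z_i\qquad\text{and}\qquad\mathrm{Up}_{i-1}(Y_i)\subseteq C_i^{\mathcal I}.\tag{1}$$
For a label step, $C_i=Z_i$. For an edge step with witness $e$, let $C_i=\exists f_e.C'$, where $C'$ is given by the claim for $e$.

Next, pick $d\in\mathrm{Low}_k(X)\setminus\mathrm{Up}_k(X)$, and let $C$ be given by the claim. Interpret a fresh name $B$ as $\{d\}$, and put $C_0=\exists f_d.(B\sqcap C)$. Then $C_0^{\mathcal I}\neq\emptyset$ and $\mathcal T^k\cup\Theta\models C_0\sqsubseteq\exists f_d.(B\sqcap X)$.

Choose a finite $\mathcal F$ that contains $C_0^{\mathcal I}$ and is adequate for $C_0,\dots,C_k$ and the concepts of $\mathcal T_1$. Then $\mathcal I'=\mathcal I[\mathcal F]$ is a finite model of $\mathcal T_1\cup\mathcal R\cup\Theta$. Apply Lemma 11 in $\mathcal I'$ to obtain concepts $D_i$ for $\mathrm{Up}_{i-1}(Y_i)$, and $D_0$ for $\mathrm{Up}_k(X)$. Define
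$$\mathcal O=\mathcal R\cup\Theta\cup\{D_i\sqsubseteq C_i\mid1\le i\le k\},\qquad\alpha=\big(C_0\sqsubseteq\exists f_d.(B\sqcap D_0)\big).$$

By Lemma 10 and (1), $\mathcal I'\models\mathcal O$. The element $(\star,C_0^{\mathcal I})$ satisfies $C_0$. No element satisfies $B\sqcap D_0$, since Lemma 10 would then give $d\in\mathrm{Up}_k(X)$ in $\mathcal I$. Hence $\mathcal T_1\cup\mathcal O\not\models\alpha$.

On the other hand, $\mathcal T^{i-1}\cup\mathcal O$ entails $Y_i\sqsubseteq D_i\sqsubseteq C_i\sqsubseteq Z_i$. By induction, $\mathcal T^0\cup\mathcal O$ entails $\mathcal T^k$, and hence $\alpha$. Models of $\mathcal T_2\cup\mathcal O$ become models of $\mathcal T^0$ by changing hidden names only. Thus $\mathcal T_2\cup\mathcal O\models\alpha$. ∎

### From importers to scenarios

Assume that no $\mathcal R$ is defective and no scenario is realised. Let $\mathcal O$ be an importer with $\mathcal T_1\cup\mathcal O\not\models A_0\sqsubseteq B_0$, where neither $\mathcal O$ nor this inclusion mentions any $\mathit{Ran}_r$. We construct a model $\mathcal J$ of $\mathcal T_2\cup\mathcal O$ that violates $A_0\sqsubseteq B_0$.

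*A maximal scenario.* Take a finite model $\mathcal I_0$ of $\mathcal T_1\cup\mathcal O$ that violates the inclusion. If $L$ lacks $\bot$, add a disjoint full point. If $L$ has ranges, interpret each $\mathit{Ran}_r$ as exactly $\mathrm{ran}(r^{\mathcal I_0})$.

Let $\le$ refer to $\mathcal I_0$, and let $\mathcal R$ contain $r\sqsubseteq s$ for all distinct $r,s\in\Sigma$ with $r\le s$. Let $\mathcal I=\mathcal I_0[\mathcal F]$, where $\mathcal F$ contains all nonempty sets. By Lemma 10, $\mathcal I$ is a finite sorted model of $\mathcal T_1\cup\mathcal O\cup\mathcal R$ that violates $A_0\sqsubseteq B_0$.

Starting from $\mathcal T^0$, perform enabled steps for as long as one of them adds a new axiom. Call the result $\mathcal T$, and let $\mathrm{Low}$ and $\mathrm{Up}$ refer to $\mathcal T$ and $\mathcal I$. Then $\mathcal T$ contains the axiom of every enabled step. Since the scenario is not realised, $\mathrm{Low}(X)\subseteq\mathrm{Up}(X)$ for all $X$.

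Let $D_Y$ be as in Lemma 11. If $\mathrm{Up}(Y)=\emptyset$, then $L$ has $\bot$, since otherwise the full point would satisfy $D_Y$. The step $(Y,\bot)$ is then enabled, so $Y\sqsubseteq\bot\in\mathcal T$.

If $\mathrm{Up}(Y)\neq\emptyset$, put $g_Y=(\star,D_Y^{\mathcal I_0})$. The elements of $\mathrm{Up}(Y)$ are exactly the $(s,F)$ with $F\subseteq D_Y^{\mathcal I_0}$. Hence:

> (G) $g_Y\in\mathrm{Up}(Y)$. Every element of $\mathrm{Up}(Y)$ satisfies all $L$-concepts that $g_Y$ satisfies, and has all the $r$-successors of $g_Y$, for each $r$.

*Elements and labels.* The domain of $\mathcal J$ consists of the *old* elements $\Delta^{\mathcal I}$ and a *new* element $c_Y$ for each $Y$ with $\mathrm{Up}(Y)\ne\emptyset$. Let $m$ be the identity on old elements, and let $m(c_Y)=g_Y$. For $X\in N$ put
$$X^{\mathcal J}=\mathrm{Low}(X)\cup\{c_Y\mid\mathcal T\models Y\sqsubseteq X\}.$$
By (L2), these sets respect every inclusion $X_1\sqcap X_2\sqsubseteq Z$ entailed by $\mathcal T$. By $\mathrm{Low}(X)\subseteq\mathrm{Up}(X)$ and (U2),
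$$x\in X^{\mathcal J}\ \text{ implies }\ m(x)\in\mathrm{Up}(X).\tag{2}$$

For $A\in N_\Sigma$ we have $x\in A^{\mathcal J}$ iff $m(x)\in A^{\mathcal I}$. The forward direction follows from (2) and (U1). The converse follows from (L1) if $x$ is old. If $x=c_Y$, it holds because (G) enables the step $(Y,A)$. In particular, $\top$ and $\bot$ receive their proper extensions. We interpret the remaining visible concept names by the same equivalence.

*Edges.* We add the following edges, and then close under the role inclusions of $\mathcal T\cup\mathcal O$:

- an $s$-edge $(x,e)$ whenever $s$ is visible and $(m(x),e)\in s^{\mathcal I}$;
- a $t$-edge $(x,c_Y)$ whenever $X\sqsubseteq\exists t.Y\in\mathcal T$ and $x\in X^{\mathcal J}$.

In the second case $c_Y$ exists. Otherwise $\mathcal T\models X\sqsubseteq\bot$, and $X^{\mathcal J}$ would be empty.

A chain of role inclusions can pass between $\mathcal T$ and $\mathcal O$ only at roles in $\Sigma$. Each segment in $\mathcal O$ is contained in $\le$. On $\Sigma$, the relations $\le$ and $\sqsubseteq^*$ coincide, by the choice of $\mathcal R$ and because it is not defective. Consequently:

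- (E1) Let $(x,e)\in p^{\mathcal J}$ with $e$ old. If $p$ is visible, then $(m(x),e)\in p^{\mathcal I}$. If $p$ occurs in $\mathcal T_2$, then $(m(x),e)\in r^{\mathcal I}$ for some $r\in\Sigma$ with $r\sqsubseteq^*p$.
- (E2) Let $(x,c_Y)\in p^{\mathcal J}$. Then $x\in X^{\mathcal J}$ for some $X\sqsubseteq\exists t.Y\in\mathcal T$ such that the following holds. If $p$ is visible, then $t\sqsubseteq^*r\le p$ for some $r\in\Sigma$. If $p$ occurs in $\mathcal T_2$, then $t\sqsubseteq^*p$.

*$\mathcal J$ satisfies $\mathcal O$.* We show by induction that, for all visible $L$-concepts $C$,
$$x\in C^{\mathcal J}\quad\text{iff}\quad m(x)\in C^{\mathcal I}.\tag{3}$$
Only $C=\exists p.E$ needs an argument. Edges of the first kind give the direction from right to left. Conversely, let $x$ have a $p$-successor in $E^{\mathcal J}$. If it is old, use (E1). If it is $c_Y$, then $g_Y\in E^{\mathcal I}$, and so $\mathrm{Up}(Y)\subseteq E^{\mathcal I}$ by (G). By (E2), (2) and (U3), we have $m(x)\in\exists r.\mathrm{Up}(Y)$ for some $r\le p$. This proves (3).

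Thus $\mathcal J$ satisfies the concept inclusions of $\mathcal O$ and violates $A_0\sqsubseteq B_0$. Role inclusions hold by construction.

Now consider $\mathrm{ran}(p)\sqsubseteq C\in\mathcal O$. Old $p$-successors are in $C^{\mathcal J}$ by (E1) and (3). For a new $p$-successor $c_Y$, take $r$ from (E2). Then $Y\sqsubseteq\mathit{Ran}_r\in\mathcal T^0$, and so $D_Y^{\mathcal I_0}\subseteq\mathrm{ran}(r^{\mathcal I_0})\subseteq C^{\mathcal I_0}$. Hence $g_Y\in C^{\mathcal I}$ and $c_Y\in C^{\mathcal J}$.

*$\mathcal J$ satisfies $\mathcal T_2$.* Role inclusions and axioms $X_1\sqcap X_2\sqsubseteq Z$ and $X\sqsubseteq\exists t.Y$ hold by construction. Range restrictions hold at old elements by (E1) and (L4), and at new elements by (E2) and the definition of $\mathcal T^0$.

It remains to consider $\exists p.X'\sqsubseteq Z$. Let $(x,y)\in p^{\mathcal J}$ and $y\in X'^{\mathcal J}$.

- If $y=c_Y$, then (E2) gives an $X$ with $x\in X^{\mathcal J}$ and $\mathcal T\models X\sqsubseteq\exists p.X'$. Hence $\mathcal T\models X\sqsubseteq Z$.
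- If $y$ is old, then $y\in\mathrm{Low}(X')$, and (E1) gives $(m(x),y)\in r^{\mathcal I}$ with $r\sqsubseteq^*p$. If $x$ is old, (L3) applies. If $x=c_Y$, then (G) enables the step $(Y,r,X',Z)$, so $Y\sqsubseteq Z\in\mathcal T$.

In all cases $x\in Z^{\mathcal J}$. ∎

## C Upper Bound

We use the theorem of Sattler and Vardi (2001) that satisfiability is in ExpTime for the modal μ-calculus with converse, nominals and a universal modality. We write its formulas in DL notation.

All sets $\mathcal R$ and all scenarios can be enumerated in exponential time, and defectiveness can be tested in polynomial time. By Theorem 4, it suffices to express realisability of one scenario by a formula of polynomial size.

*Sorted models.* We use a single role $\varepsilon$ and, for each role $r$ of $\mathcal T_1$ or $\Sigma$, a name $P_r$ with $P_r\sqsubseteq\exists\varepsilon^-.\top$. The $P_r$ are declared disjoint if $L$ has no role inclusions. Reading $r$ as the set of $\varepsilon$-edges into $P_r$ yields exactly the sorted interpretations of these roles. Accordingly, $\exists r.C$ becomes $\exists\varepsilon.(P_r\sqcap C)$, the range of $r$ becomes $P_r$, and $r\sqsubseteq s$ becomes $P_r\sqsubseteq P_s$. We translate $\mathcal T_1\cup\mathcal R$, and everything below, in this way.

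*The scenario.* Introduce variables $\ell_{i,X}$ for $\mathrm{Low}_i(X)$ and $\bar u_{i,X}$ for the complement of $\mathrm{Up}_i(X)$. Let $V$ be the set of these variables. By Definition 2, their values form the least solution of a system $(v=\varphi_v)_{v\in V}$. The $\varphi_v$ are ALC concepts, are positive in $V$, and can be computed in polynomial time. With fresh nominals $o_i$, realisation amounts to:

- $\top\sqsubseteq\bar u_{i-1,Y}\sqcup A$, if step $i$ is $(Y,A)$;
- $\top\sqsubseteq\bar u_{i-1,Y}\sqcup\exists\varepsilon.\{o_i\}$ and $\{o_i\}\sqsubseteq P_r\sqcap\ell_{i-1,X}$, if step $i$ is $(Y,r,X,Z)$;
- $\{o_0\}\sqsubseteq\bigsqcup_{X\in N}(\ell_{k,X}\sqcap\bar u_{k,X})$.

These conditions are positive in $V$.

*A single fixpoint.* Unfolding the system could take exponential space. Instead, take fresh roles $a_v$, let $\psi_v$ be $\varphi_v$ with each $w\in V$ replaced by $\exists a_w.x$, and put
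$$\Phi=\mu x.\bigwedge_{v\in V}\forall a_v^-.\psi_v.$$
In the conditions above, replace each $v$ by $\exists a_v.\Phi$. The result has polynomial size. We show that it is satisfiable iff the scenario is realised.

In any interpretation, let $[v]$ be the value of $v$ in the least solution. Let $S$ be the set of elements whose $a_v$-predecessors all lie in $[v]$, for every $v$. Then $\exists a_w.S\subseteq[w]$ for all $w$, so $S$ is a prefixed point of the body of $\Phi$. Hence $\exists a_v.\Phi\subseteq[v]$. By positivity, each model of the formula yields an interpretation that realises the scenario.

Conversely, let $\mathcal I$ realise the scenario. We may assume that $\mathcal I$ is infinite: adding copies of an element, with the same concept names and successors and no predecessors, preserves realisation. Choose an injection $\iota:\Delta^{\mathcal I}\times V\to\Delta^{\mathcal I}$, and interpret $a_v$ as $\{(d,\iota(d,v))\mid d\in\Delta^{\mathcal I}\}$. The sets $\exists a_v.\Phi$ then solve the system, so they contain the sets $[v]$, and the formula is satisfied. This proves the upper bound in Theorem 5. ∎

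Corollary 6 follows by enumerating the subsets of $\mathcal T$. For its second part, observe that $\alpha$ is relevant iff $\mathcal T'\setminus\{\alpha\}\not\models^L_\Sigma\mathcal T'$ for some $\mathcal T'\subseteq\mathcal T$.

## D Lower Bounds

### From modules to safety

Let $\mathcal M=\{C_j\sqsubseteq D_j\}_j$ be an EL TBox over $\Sigma$. Let $\mathcal H$ be an ELH TBox whose role inclusions have hidden left-hand sides. Take a fresh role $g$, which we add to $\Sigma$, and fresh hidden roles $u_j$. Let $\mathit{OK}$ abbreviate the conjunction of all $\exists u_j.D_j$. The TBox $\mathcal H_{\mathcal M}$ consists of

- $\exists g.C_j\sqsubseteq\exists u_j.C_j$ for each $j$;
- $\mathit{OK}\sqcap C\sqsubseteq D$ for each concept inclusion $C\sqsubseteq D$ of $\mathcal H$;
- the role inclusions of $\mathcal H$.

It is an EL TBox if $\mathcal H$ is.

**Lemma 12.** Let $L$ contain EL and be closed under union.

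1. If $\mathcal M$ is an $L$-module of $\mathcal M\cup\mathcal H$, then $\mathcal H_{\mathcal M}$ is $L$-safe.
2. If an $L$-importer that is also in ELI separates $\mathcal M$ from $\mathcal M\cup\mathcal H$, then $\mathcal H_{\mathcal M}$ is not $L$-safe.

*Proof.* (1) Let $\mathcal I$ satisfy an importer $\mathcal O$ and violate a visible $A\sqsubseteq B$. If $\mathcal I\models\mathcal M$, then by assumption some model of $\mathcal M\cup\mathcal H\cup\mathcal O$ violates $A\sqsubseteq B$. Interpreting each $u_j$ like $g$ makes it a model of $\mathcal H_{\mathcal M}$.

Otherwise, pick $j$ and $e\in C_j^{\mathcal I}\setminus D_j^{\mathcal I}$. Interpret $u_j$ as $\Delta^{\mathcal I}\times\{e\}$, the other $u_i$ like $g$, and the hidden roles of $\mathcal H$ as empty. Then $\mathit{OK}$ is empty and $\mathcal H_{\mathcal M}$ holds.

(2) Let $\mathcal O$ and $A\sqsubseteq B$ separate, avoiding the fresh roles. Put $\mathcal O'=\mathcal O\cup\mathcal M\cup\{\top\sqsubseteq\exists g.C_j\}_j$. Then $\mathcal H_{\mathcal M}\cup\mathcal O'$ entails $\top\sqsubseteq\mathit{OK}$, hence $\mathcal H$, and hence $A\sqsubseteq B$. Now take a model of $\mathcal M\cup\mathcal O$ that violates $A\sqsubseteq B$, add a disjoint full point, and make $g$ total. This shows $\mathcal O'\not\models A\sqsubseteq B$. ∎

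### Hardness in Theorem 5

Universality of nondeterministic bottom-up tree automata is ExpTime-hard (Seidl 1990). We may assume that trees are binary and only their leaves are labelled. To see this, encode $f(t_1,\dots,t_n)$ as $(\dots(f,t_1),\dots,t_n)$, and let the automaton also accept all trees that are not codes.

Given such an automaton, let $\mathcal M=\{C_j\sqsubseteq D_j\}_j$ contain

- $A_a\sqsubseteq Q_q$ for each leaf transition $a\to q$;
- $\exists l.Q_p\sqcap\exists r.Q_{p'}\sqsubseteq Q_q$ for each transition $(p,p')\to q$;
- $K\sqcap\exists s.Q_q\sqsubseteq G$ for each final state $q$.

Let $\Sigma$ consist of all $A_a$ and $Q_q$, and of $K,G,S,l,r,s$. For trees, define $C_a=A_a$ and $C_{(t,t')}=\exists l.C_t\sqcap\exists r.C_{t'}$. In an interpretation $\mathcal I$, put $X_0=\bigcup_tC_t^{\mathcal I}$. If the automaton is universal and $\mathcal I\models\mathcal M$, then each element of $X_0$ satisfies $Q_q$ for some final $q$.

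*Case 1.* Let $\mathcal H$ consist of all $A_a\sqsubseteq X$, together with $\exists l.X\sqcap\exists r.X\sqsubseteq X$ and $K\sqcap\exists s.X\sqsubseteq G$. If the automaton is universal, interpreting $X$ as $X_0$ turns each model of $\mathcal M$ into a model of $\mathcal H$. If it rejects $t$, then $K\sqcap\exists s.C_t\sqsubseteq G$ follows from $\mathcal H$ but not from $\mathcal M$, so an EL importer separates. Now apply Lemma 12.

*Case 2.* Let $\mathcal T_2$ be the terminology
$$A_a\sqsubseteq X\ \text{ (for all $a$)},\qquad X\equiv\exists l.X\sqcap\exists r.X,$$
$$K\sqsubseteq\exists s.S\sqcap\exists u.S\sqcap\mathop{\sqcap}_j\exists u_j.C_j,\qquad G\equiv K\sqcap\exists u.X\sqcap\mathop{\sqcap}_j\exists u_j.D_j.$$
Obtain $\mathcal T_1$ by weakening the last $\equiv$ to $\sqsubseteq$. Clearly $\mathcal T_2\models\mathcal T_1$. We show that $\mathcal T_1\models^L_\Sigma\mathcal T_2$ iff the automaton is universal.

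Suppose that it rejects $t$, and let $\mathcal O=\mathcal M\cup\{S\sqsubseteq C_t\}$. Then $\mathcal T_2\cup\mathcal O\models K\sqsubseteq G$. A model of $\mathcal T_1\cup\mathcal O$ that violates this inclusion is obtained as follows.

- Take $t$ with its leaf labels. Label each node with all states reachable there, and the root with $S$.
- Give each leaf $l$- and $r$-edges to a sink, which has $l$- and $r$-loops and no state. Put the tree and the sink into $X$.
- Add a full point. Add an element that is only in $K$, with $s$- and $u$-edges to the root and $u_j$-edges to the full point.

Now suppose that the automaton is universal, and let $\mathcal I\models\mathcal T_1\cup\mathcal O$ violate a visible inclusion. If $K^{\mathcal I}\subseteq G^{\mathcal I}$, then $\mathcal I\models\mathcal T_2$. If some $e$ violates an axiom $C_j\sqsubseteq D_j$, make $e$ the only $u_j$-successor of every element outside $G$. This also gives a model of $\mathcal T_2$.

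In the remaining case, $\mathcal I\models\mathcal M$ and some element of $K^{\mathcal I}\setminus G^{\mathcal I}$ has an $s$-successor $e\in S^{\mathcal I}$. Then $e$ has no final state, so $e\notin X_0$. Note that $X_0\subseteq X^{\mathcal I}$. Take two disjoint copies of $\mathcal I$ and modify them as follows.

- For each visible role, link each element of $X_0$ in the first copy also to the second copies of its successors.
- Interpret $X$ as $X_0$ in the first copy and as $X^{\mathcal I}$ in the second.
- Let $u$ link each instance of $G$ to the second copies of its former $u$-successors, and every other element only to the first copy of $e$.

Each element satisfies the same visible concepts as its original, and role inclusions and range restrictions of $\mathcal O$ are preserved. The definition of $X$ holds, since in the first copy only elements of $X_0$ have new $l$- and $r$-edges. The axioms for $K$ and $G$ hold, since $e\in S$ and $\exists u.X$ is now true exactly on $G$. We thus have a model of $\mathcal T_2\cup\mathcal O$ that violates the same inclusion. ∎

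## E Undecidability

A *periodic tiling* for a finite nonempty set of tiles, with relations $\mathit{Hor}$ and $\mathit{Ver}$, assigns tiles to $\mathbb Z_n\times\mathbb Z_n$, for some $n\ge1$, so that horizontal and vertical neighbours are related accordingly. Its existence is undecidable (Gurevich and Koryakov 1972).

### The construction

Let $\Gamma=\{0,1\}^2$. The *code* of $(i,j)\in\mathbb Z_n^2$ is the word in $\Gamma^n$ whose two tracks have their only 1 at positions $i$ and $j$, respectively. An *answer* is a tile or the symbol $\circ$, which stands for waiting.

For answers $c,c'$ we define a set $E_{c,c'}$ of pairs of equally long words over $\Gamma$. Let $E_{\circ,\circ}$ be empty. If exactly one of $c,c'$ is $\circ$, then $E_{c,c'}$ contains all pairs. For tiles $c,c'$, it contains $(v,w)$ iff one of the following holds:

- $v$ and $w$ are empty;
- $v=w$ and $c\ne c'$;
- $v,w$ code $(i,j)$ and $(i+1,j)$, and $(c,c')\notin\mathit{Hor}$;
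- $v,w$ code $(i,j)$ and $(i,j+1)$, and $(c,c')\notin\mathit{Ver}$.

These are regular languages over $\Gamma\times\Gamma$. Construct one deterministic automaton, with initial state $q_0$ and transition function $\delta$, that recognises each $E_{c,c'}$ by a set $F_{c,c'}$ of final states.

Below, $k\in\{1,2\}$, $a,b\in\Gamma$, and $q$ ranges over states. The TBox $\mathcal M$ consists of

- (M1) $S\sqsubseteq Q_{q_0}\sqcap P$ and $Q_q\sqsubseteq\exists r.(Q_{\delta(q,(a,b))}\sqcap P\sqcap\mathit{In}^1_a\sqcap\mathit{In}^2_b)$;
- (M2) $P\sqsubseteq\exists r.(P\sqcap\mathit{In}^k_a)$;
- (M3) $Q_q\sqcap\mathit{Out}^1_c\sqcap\mathit{Out}^2_{c'}\sqsubseteq\mathit{Err}$ for $q\in F_{c,c'}$, and $\exists r.\mathit{Err}\sqsubseteq\mathit{Err}$.

Let $\Sigma=\mathrm{sig}(\mathcal M)$. The TBox $\mathcal H$ consists of

- (H1) $P\sqsubseteq\exists h^k_a.(P\sqcap\mathit{In}^k_a)$ and $h^k_a\sqsubseteq r$;
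- (H2) $\mathit{Out}^k_c\sqsubseteq G^k$ for tiles $c$, and $\mathit{Out}^k_\circ\sqcap\mathop{\sqcap}_a\exists h^k_a.G^k\sqsubseteq G^k$;
- (H3) $S\sqcap G^1\sqcap G^2\sqsubseteq\mathit{Err}$.

Claim 1 of Theorem 7 follows from the next two lemmas.

**Lemma 13.** If a periodic tiling exists, then an $L_0$-importer separates $\mathcal M$ from $\mathcal M\cup\mathcal H$.

*Proof.* Let $n$ be the period. Define $f(v)=\circ$ for $|v|<n$. For $|v|=n$, let $f(v)$ be the tile at the position coded by $v$, or any tile if $v$ is not a code. Using fresh names, let $\mathcal O$ contain

- $S\sqsubseteq W^k_\epsilon$;
- $W^k_v\sqsubseteq\forall r.V^k_v$ and $V^k_v\sqcap\mathit{In}^k_a\sqsubseteq W^k_{va}$, for $|v|<n$;
- $W^k_v\sqsubseteq\mathit{Out}^k_{f(v)}$, for $|v|\le n$.

By downward induction on $|v|$, we have $\mathcal H\cup\mathcal O\models P\sqcap W^k_v\sqsubseteq G^k$. Hence $\mathcal M\cup\mathcal H\cup\mathcal O\models S\sqsubseteq\mathit{Err}$.

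Now consider the tree of all pairs $(v_1,v_2)$ of equally long words, with $r$ as the child relation. Let $S$ hold at the root and $P$ everywhere. Label $(v_1,v_2)$ with the state reached on it, and with $\mathit{In}^k_a$ if $v_k$ ends in $a$. If $|v_k|\le n$, label it with $W^k_{v_k}$ and $\mathit{Out}^k_{f(v_k)}$, and label its children with $V^k_{v_k}$.

Since $f$ describes a tiling, no pair $(v_1,v_2)$ of length at most $n$ lies in $E_{f(v_1),f(v_2)}$. With $\mathit{Err}$ empty, the tree is thus a model of $\mathcal M\cup\mathcal O$. ∎

**Lemma 14.** If no periodic tiling exists, then no importer consisting of Horn rules separates $\mathcal M$ from $\mathcal M\cup\mathcal H$.

*Proof.* Let $\mathcal I\models\mathcal M\cup\mathcal O$ have domain $\Delta$. For $Z\subseteq\Delta$, let $Z^k_a$ be the set of all $r$-successors of elements of $Z$ that satisfy $P\sqcap\mathit{In}^k_a$. Extend this to words by $Z^k_\epsilon=Z$ and $Z^k_{va}=(Z^k_v)^k_a$.

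Define the *$k$-good* sets inductively. A set $Z$ is $k$-good if it is contained in $\mathit{Out}^k_c$ for some tile $c$. It is also $k$-good if it is contained in $\mathit{Out}^k_\circ$ and all the sets $Z^k_a$ are $k$-good.

*Claim.* If $Z\subseteq S^{\mathcal I}$ is both 1-good and 2-good, then $Z\subseteq\mathit{Err}^{\mathcal I}$.

Unfolding goodness gives finite trees $B_1,B_2\subseteq\Gamma^*$ in which each inner node has all its children. It also gives labellings $f_k$, with $\circ$ at inner nodes and tiles at leaves, such that $Z^k_v$ is contained in $\mathit{Out}^k_{f_k(v)}$ for all $v\in B_k$.

Suppose that $d\in Z\setminus\mathit{Err}^{\mathcal I}$, and let $v\in B_1$ and $w\in B_2$ have equal length. By (M1), an $r$-path leads from $d$ to an element of $Z^1_v\cap Z^2_w$ that carries the state reached on $(v,w)$. By (M3),
$$(v,w)\notin E_{f_1(v),f_2(w)}.\tag{4}$$

Let $n$ be the least length of a leaf in either tree, so that both trees contain $\Gamma^n$. By (4), a leaf of length $n$ in one tree forces all words in $\Gamma^n$ to be leaves of the other tree, and then of both. Again by (4), we have $n\ge1$, the labellings agree on $\Gamma^n$, and their values on codes form a periodic tiling. This contradiction proves the claim.

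*The model.* The elements of $\mathcal J$ are the functions $x:\Delta^{\mathbb N}\to\Delta$ that depend on only finitely many coordinates. A visible atom holds of $x_1,\dots,x_m$ iff it holds in $\mathcal I$ of $x_1(\omega),\dots,x_m(\omega)$ for every $\omega$. The same is automatically true of equality. Constants denote constant functions.

Every visible Horn rule that is true in $\mathcal I$ is true in $\mathcal J$. Indeed, a match of its body depends on a finite set of coordinates, and gives a match in $\mathcal I$ for each value of these coordinates. So the head is not $\bot$. Choosing witnesses in $\mathcal I$ for each value defines witnesses in $\mathcal J$. Thus $\mathcal J\models\mathcal M\cup\mathcal O$. The constant functions show that $\mathcal J$ violates each visible $A\sqsubseteq B$ that $\mathcal I$ violates.

Writing $\mathrm{im}(x)$ for the image of $x$, interpret the hidden symbols by
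$$h^k_a=\{(x,y)\in r^{\mathcal J}\mid\mathrm{im}(y)=\mathrm{im}(x)^k_a\},\qquad G^k=\{x\mid\mathrm{im}(x)\text{ is $k$-good}\}.$$
Then (H2) holds by definition, and (H3) by the claim.

For (H1), let $x\in P^{\mathcal J}$, and let $j$ be a coordinate on which $x$ does not depend. By (M2), we can fix some $\sigma(d)\in\{d\}^k_a$ for each $d\in P^{\mathcal I}$. Put $y(\omega)=\omega_j$ if $\omega_j\in\{x(\omega)\}^k_a$, and $y(\omega)=\sigma(x(\omega))$ otherwise. Then $(x,y)\in r^{\mathcal J}$ and $\mathrm{im}(y)=\mathrm{im}(x)^k_a$, so $y$ is the required successor. Hence $\mathcal J\models\mathcal H$. ∎

### Removing role inclusions

For Claim 2, replace $\mathcal H$ by the following EL TBox $\mathcal H'$, in which $u$, $X$ and the $X^k_a$ are hidden:

- (H1′) $S\sqsubseteq\exists u.(S\sqcap X)$ and $X\sqsubseteq\exists r.(X\sqcap X^k_a\sqcap P\sqcap\mathit{In}^k_a)$;
- (H2′) $\mathit{Out}^k_c\sqsubseteq G^k$ for tiles $c$, and $X\sqcap\mathit{Out}^k_\circ\sqcap\mathop{\sqcap}_a\exists r.(X^k_a\sqcap G^k)\sqsubseteq G^k$;
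- (H3′) $\exists u.(G^1\sqcap G^2)\sqsubseteq\mathit{Err}$.

Lemma 13 holds with the same importer, since now $X\sqcap W^k_v\sqsubseteq G^k$ is entailed.

For Lemma 14, let $\mathcal O$ be in ELI$_\bot$, and take $\mathcal J$ as above. Add as new elements all paths $\pi=x_0h_1x_1\dots h_mx_m$ in $\mathcal J$ such that $m\ge0$, $x_0\in S^{\mathcal J}$, and each $h_i$ is one of the roles $h^k_a$. Put $\mathrm{tail}(\pi)=x_m$, and $\mathrm{tail}(x)=x$ for old elements. Interpret symbols as follows.

- Each element has the same visible concept names, and the same names $G^k$, as its tail.
- For visible $s$, there is an $s$-edge $(z,z')$ if their tails are $s$-related in $\mathcal J$ and at least one of $z,z'$ is old. In addition, each path has an $r$-edge to each of its one-step extensions.
- $X$ contains all paths, and $X^k_a$ those whose last role is $h^k_a$.
- $u$ links each instance $z$ of $S$ to the one-element path $\mathrm{tail}(z)$.

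The map $\mathrm{tail}$ is a bisimulation for the visible concept names, roles and inverse roles. So $\mathcal M\cup\mathcal O$ still holds, and the same inclusions are violated.

Tails of paths satisfy $P$, so (H1) gives (H1′). The only $r$-successors of a path in $X^k_a$ are its extensions by $h^k_a$, so (H2) gives (H2′). Finally, (H3) gives (H3′). This proves Claim 2.

Claim 3 follows by applying Lemma 12 to $\mathcal H$ and to $\mathcal H'$.

For the last statement of Theorem 7, replace $r$ by $r^-$ in $\mathcal M\cup\mathcal H'$. The result is an ELI TBox, and the importer of Lemma 13 becomes an EL TBox. The proof of the converse still applies, because ELI$_\bot$ is closed under this replacement. ∎

## F The Datalog Approximation

*Proof of Proposition 9.* Mapping all constants to $*$ turns proof trees for $\chi_e$ into proof trees for $\chi_m$. This gives the containment.

Let $\mathcal M$ be the module of $\chi_e$, and let $\mathcal I\models\mathcal M\cup\mathcal O$. Call a fact *derived* if the program entails it from $\mathcal A_0$, and *used* if it occurs in a proof tree of a fact in $\mathcal A_r$. All facts in $\mathcal A_0$ are used.

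Define $\mathcal J$ on $\Delta^{\mathcal I}\times K$, interpreting each constant $a$ of $\mathcal O$ as $(a^{\mathcal I},*)$. Consider an atom $p((d_1,k_1),\dots,(d_n,k_n))$. If $p$ is visible or $p(\mathbf k)$ is used, the atom has the truth value of $p(\mathbf d)$ in $\mathcal I$. Otherwise it is true iff $p(\mathbf k)$ is derived.

The projection onto $\mathcal I$ is surjective, and preserves and reflects visible atoms. Hence $\mathcal I$ and $\mathcal J$ satisfy the same visible equality-free sentences. It remains to show $\mathcal J\models\mathcal T$.

Let the body of a rule $\rho\in\mathcal T$ hold in $\mathcal J$ at $(\mathbf d,\mathbf k)$. Its body facts at $\mathbf k$ are derived, and therefore so are all its Skolemised head facts.

If none of these head facts is used, then the head is not $\bot$. All its atoms are then true for any witnesses of the form $(e,c_y)$.

Otherwise, some head fact occurs in a proof tree of a fact in $\mathcal A_r$. Replace its subproof by one that ends with this application of $\rho$. This shows that $\rho\in\mathcal M$ and that all the body facts are used. So the body holds in $\mathcal I$ at $\mathbf d$, and some head disjunct holds there with witnesses $e_y$. The witnesses $(e_y,c_y)$ satisfy that disjunct in $\mathcal J$. ∎
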